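# The Worst-Case Value of Communication in Open and Anonymous Teams with a Public State

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in an open team rarely know who else is present or what those agents can currently do. We determine the worst-case cost of this ignorance. In our setting, $N$ agents observe a public state, evolve independently given that state, and affect it only through action counts. Each agent is replaced with probability $1-\lambda$ per step, rewards are discounted by $\gamma$, and $\lambda\gamma<1$. One exponent $\beta\in(0,1/2]$, computed from $\lambda\gamma$ and the Rényi entropies of the public transitions, governs the answer. For Lipschitz rewards and transitions, a team that agrees on a plan and then never communicates loses $\tilde O(N^{1-\beta})$ per step against a fully informed controller, however many types and internal states its agents have. For every non-degenerate i.i.d. public signal and horizons of at least order $\log N$, this exponent cannot be improved, even if each agent observes one percent of the team. For a signal uniform on $B$ values, the familiar $\sqrt N$ law thus holds in the worst case, up to logarithms, exactly when $B(\lambda\gamma)^2\le1$. Under the same assumptions, planning for the team from $n$ sampled agent models has worst-case regret $n^{-\beta+o(1)}$ per agent and step. The results concern information and do not give efficient algorithms.

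## Introduction

Consider robots that fight wildfires without radios. They see the same fires and the same wind, but each has its own equipment, position and suppressant level, and robots keep leaving and being replaced. A dispatcher who saw everything could direct them better. How much better, and how much of the difference can the robots recover by modeling some of their neighbors?

Eck et al. (2020) proposed that an agent in such a system model a random sample of its neighbors and extrapolate, as a pollster does. Their sample size is of order $1/e^2$ for error $e$ in the action proportions. Their regret bound concerns one agent responding to neighbors whose policies are fixed. Their experiments, however, measure what a team earns when all of its members plan. Mean-field theory suggests a team loss of order $\sqrt N$, but its constants grow with the number of internal states. It gives no useful bound when the agents are as varied as they are numerous.

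In this paper, we answer the team question for systems with a publicly observed state, conditionally independent agents and exogenous turnover. There are three results.

1. A silent team with a shared plan can track the action counts of any centralized policy to within $\tilde O(N^{1-\beta})$ agents per step on average. This needs no regularity and no bound on the agents' complexity. It gives a regret bound when rewards and transitions are Lipschitz.
2. The exponent is optimal for every non-degenerate i.i.d. public signal, once the horizon is logarithmic in $N$. It remains optimal when each agent sees the whole past and the current states of $(N-1)/100$ neighbors.
3. In Lipschitz systems, a planner must model $e^{-1/\beta+o(1)}$ randomly sampled agents, in the worst case, to reach regret $e$ per agent and step. The pollster's exponent is therefore correct exactly when $\beta=1/2$.

The exponent comes from a competition. A controller can fit its plan to the particular agents present, separately in each future scenario, and the number of scenarios grows exponentially with the lookahead. Meanwhile, turnover removes the agents to whom the plan was fitted. When turnover wins, the $\sqrt N$ law holds. In this sense, openness reduces the need to communicate.

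## Background

### Open Teams with Frame-Action Anonymity

A system has $N$ slots, each holding one agent, and the following components. All sets are finite.

- $S$ is the set of **public states**. The initial state is fixed, and $h=(s^0,\dots,s^t)$ denotes a public history.
- $X$ is the set of **internal states**. An internal state includes the agent's type, resources and presence. A team of $N$ distinct types has $|X|\ge N$.
- An agent in state $x$ chooses a control $u$ from a nonempty set $U(x)$. It is then counted under one of $m$ frame-action pairs, $a(x,u)$. The vector of counts is the **configuration** $C$ (Sonu, Chen, and Doshi 2017).
- The team earns $R(s,C)$, and the next public state is $s'\sim T(\cdot\mid s,C)$.
- The slots then move independently. With probability $\lambda\in(0,1]$, the agent stays and moves to $x'\sim P_t(\cdot\mid x,u,s,s')$. Otherwise, slot $j$ receives a newcomer drawn from the **arrival law** $\nu_{j,t+1}$. Initial states are independent, with laws $\nu_{j,0}$.
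- The objective is $\mathbb E\sum_{t<H}\gamma^tR(s^t,C^t)$, where $\gamma\in(0,1]$.

Write
$$\Gamma=\sum_{t<H}\gamma^t,\qquad \kappa=\lambda\gamma .$$
We assume $\kappa<1$ throughout, and "per step" means divided by $\Gamma$. Absences caused by an agent's own actions, such as recharging, are part of $P_t$. Only exogenous replacement counts toward $1-\lambda$.

A system is **Lipschitz** if $|R|\le N$ and
$$|R(s,C)-R(s,C')|\le L_R\|C-C'\|_1,\qquad d_{TV}\big(T(\cdot|s,C),T(\cdot|s,C')\big)\le \frac{L_T}{N}\|C-C'\|_1 .$$
We then set $\Lambda=L_R+2L_T\Gamma$. Asymptotic statements treat $m$, $|S|$, $\kappa$ and $\Lambda$ as constants.

### Centralized and Silent Policies

A **centralized** policy chooses all controls from the full history. Its optimal value is $V^*$, and the **regret** of a policy is its shortfall from $V^*$.

Under a **silent** policy, the agents share a plan in advance. Each then sees only the public history, its own internal states and its own coins. A **rule** $\sigma(u\mid h,x)$ followed by every agent is a silent policy.

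Under an **$n$-informed** policy, each agent also sees all internal states and controls from earlier steps, and the current states of at most $n$ other slots. It chooses these slots before the current states are drawn. This class contains the silent policies. It also covers panels selected on joining, as in Eck et al. (2020), even if the modeled neighbors' states are known exactly.

## Many-Agent Teams without Communication

**Definition 1 (Turnover exponent).** Let $\beta$ be the largest $b\in[0,1/2]$ such that
$$\kappa\,\max_{s,C}\Big(\sum_{s'}T(s'\mid s,C)^{1/(1+b)}\Big)^{1+b}\le1. \tag{1}$$

Equivalently, $b$ times the largest Rényi entropy of order $1/(1+b)$ of a transition is at most $\log(1/\kappa)$. If every transition has at most $B\ge2$ outcomes, then
$$\beta\ge\min\{1/2,\ \log_B(1/\kappa)\}>0,$$
with equality in the first inequality for transitions uniform on $B$ outcomes.

### How closely can a silent team follow a controller?

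A **schedule** $c$ assigns a configuration $c(h)$ to every public history. In a **scheduled run**, the agents act silently and produce configurations $\hat C^t$, but the environment responds to $c(h^t)$.

**Theorem 1 (Silent simulation).** *Let $M=\min\{N,|X|\}$ and*
$$\Delta=K\sqrt N\,M^{1/2-\beta}\log^3(2N),$$
*where $K$ is a suitable constant depending only on $m$, $|S|$ and $\kappa$. For every centralized policy, there is a random schedule and rule $(c,\sigma)$, drawn before play, whose scheduled run has the following properties.*

1. *The process $(s^t,c(h^t))_{t<H}$ has exactly the law of $(s^t,C^t)_{t<H}$ under the centralized policy.*
2. $\mathbb E\sum_{t<H}\gamma^t\|\hat C^t-c(h^t)\|_1\le\Gamma\Delta$.

The proof is in Appendix A. The theorem assumes no continuity, so it covers fires that respond only to a threshold number of firefighters. Correcting an average of $\Delta/2$ counted actions per step makes the silent team reproduce the controller exactly. In Lipschitz systems, we can omit the corrections.

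**Corollary 1 (Regret of silence).** *Every Lipschitz system has a rule with regret at most $\Lambda\Gamma\Delta$.*

### Does observing neighbors help?

Say that a system has **signal $p$** if $T(\cdot\mid s,C)=p$ for all $s$ and $C$.

**Theorem 2 (Matching lower bound).** *Fix $\lambda$ and $\gamma$, a distribution $p$ with at least two possible outcomes, and $\varepsilon\in(0,1)$. There are positive constants $K_0,K_1,K_2$ with the following property. Whenever $K_0\le F\le N$ and $H\ge K_1\log F$, some system with signal $p$, $m=3$, $|X|\le F$ and $\Lambda=1$ forces every $n$-informed policy with $n\le(N-1)/100$ to have regret at least*
$$K_2\,\Gamma\sqrt N\,F^{1/2-\beta-\varepsilon}.$$
*If $\beta=1/2$, the bound holds with $\varepsilon=0$.*

The proof is in Appendix B. With $F=N$, the two theorems identify the worst-case regret per step as $N^{1-\beta+o(1)}$. This holds whether each agent observes no neighbors or one percent of the team. Smaller $F$ gives the dependence on the number of types and internal states.

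For example, let the public signal be a fair coin and let $\gamma=1$. If agents stay with probability at most $1/\sqrt2$, communication is worth $\tilde O(\sqrt N)$ per step. If they stay with probability $0.9$, it can be worth about $N^{0.85}$.

The hard systems reward agents for converging on one of two fires. An error-correcting code uses the public signal to turn small private disagreements into a visible split between the fires. The construction adapts the sumcheck protocol (Lund et al. 1992) in its code-based form (Meir 2013). The use of codes to defeat uniform convergence follows Feldman (2016).

### How many agents must a planner model?

Now suppose that the planner knows everything except the arrival laws. It **models** slot $j$ by reading $(\nu_{j,t})_{t<H}$, and it must output a silent policy for the whole team.

**Theorem 3 (Number of modeled agents).**

*(a) In a Lipschitz system, for $1\le n\le N$, a planner that models $2n$ slots sampled uniformly with replacement can achieve expected regret at most*
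$$K\Lambda\Gamma N\,n^{-\beta}\log^3(2n),$$
*where $K$ depends only on $m$, $|S|$ and $\kappa$.*

*(b) Fix $\lambda,\gamma,p,\varepsilon$ as in Theorem 2. Let $n$ be large and let $N$ be any multiple of $100n+1$. There is a family of systems with signal $p$, $m=3$, $\Lambda=1$ and $H=O(\log n)$, differing only in their arrival laws, with the following property. Every planner that models $n$ slots chosen in advance, possibly at random, has expected regret $\Omega(\Gamma Nn^{-\beta-\varepsilon})$ on some member of the family.*

The proof is in Appendix C. A poll of order $1/e^2$ agents predicts the configuration produced by one fixed rule. When $\beta<1/2$, choosing the team's policy takes polynomially more.

### Comparison with Previous Bounds

Mean-field control with a shared environment state (Cui et al. 2021) uses fluctuation bounds that grow with $|X|$. Motte and Pham (2022) allow interaction through the full state distribution. They obtain a power of the empirical Wasserstein rate, which deteriorates with dimension. Continuous-time rates also depend on the dimension (Cecchin et al. 2024; Munoz 2026). For a hidden common state, Bayraktar and Kara (2026) obtain $1/\sqrt N$ per agent, with constants exponential in the policy's memory. Theorem 1 is uniform over all internal state spaces, control sets and memory lengths.

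For fully heterogeneous agents, Zhang, Hong, and Wang (2025) prove a $1/\sqrt N$ gap per agent in weakly coupled MDPs. Brown and Zhang (2022) treat such problems with shared signals. Both use additive rewards and linear constraints. Subsampling methods obtain $\tilde O(1/\sqrt n)$ gaps for fixed local state spaces (Anand, Karmarkar, and Qu 2024; Anand et al. 2026). Theorems 2 and 3 show that square-root rates do not extend to general Lipschitz anonymous rewards and unrestricted agents, and they locate the threshold at which those rates fail.

Our upper bounds use standard tools: decomposition by prices (Whittle 1988), chaining (Dudley 1967), and approachability through online learning (Zinkevich 2003; Abernethy, Bartlett, and Hazan 2011).

## Concluding Remarks

For Lipschitz anonymous teams with a public state, one exponent determines both the worst-case value of communication and the number of agents that a planner must model. Faster turnover raises this exponent, and a less predictable environment lowers it.

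The lower bounds are worst-case statements, and observing neighbors may still help in a particular domain. The upper bounds require a shared plan, which may be exponentially large in the horizon. Efficient planning and privately observed environments remain open.

## A. Proofs for Theorem 1 and Corollary 1

**Strategy.** If no rule tracks a schedule, then some system of prices separates the schedule from all rules. At fixed prices, a controller can beat the best rule only through lucky internal transitions. We bound that luck uniformly over prices. Below, $K$ denotes constants that depend only on $m$, $|S|$ and $\kappa$, and $\rho=1/(1+\beta)$.

### Flows and prices

The public histories form a tree. Write $t(h)$ for the time of $h$ and $s_h$ for its last state.

Let $f_j^\sigma(h)\in\mathbb R^m$ be the law of slot $j$'s frame-action pair under rule $\sigma$, when the public states are fixed to be $h$. Let $\mathcal F$ be the set of total flows $\sum_jf_j^\sigma$ over all rules.

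This set is a polytope. Indeed, let $\mu(h,x,u)$ be the expected number of agents with state $x$ and control $u$ at $h$. At the root, $\sum_u\mu(h,x,u)=\sum_j\nu_{j,0}(x)$. For each child $h'$ of $h$,
$$\sum_{u'}\mu(h',x',u')=\lambda\sum_{x,u}\mu(h,x,u)P_{t(h)}(x'|x,u,s_h,s_{h'})+(1-\lambda)\sum_j\nu_{j,t(h')}(x').$$
Conversely, each nonnegative solution is generated by the rule $\sigma(u|h,x)\propto\mu(h,x,u)$. Total flows are linear in $\mu$.

A **price vector** $w$ assigns $w(h)\in\mathbb R^m$ to every history. Define
$$W_h(x,w)=\max_{u\in U(x)}\Big[w(h)_{a(x,u)}+\lambda\sum_{h'\text{ child of }h}\ \sum_{x'}P_{t(h)}(x'|x,u,s_h,s_{h'})\,W_{h'}(x',w)\Big]. \tag{2}$$
This is the most that an agent can collect in expectation, summed over the subtree at $h$, before it is replaced. For a distribution $\xi$ on $X$, put $W_h(\xi,w)=\mathbb E_{x\sim\xi}W_h(x,w)$. By induction, $W_h$ is positively homogeneous in $w$, and
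$$|W_h(\xi,w)-W_h(\xi,w')|\le\sum_{g\succeq h}\lambda^{t(g)-t(h)}\|w(g)-w'(g)\|_\infty . \tag{3}$$

A slot receives a new agent at $h$ with probability $\alpha_h$, which is $1$ at the root and $1-\lambda$ elsewhere. Hence
$$\max_\sigma\langle w,f_j^\sigma\rangle=\Psi_j(w):=\sum_h\alpha_hW_h(\nu_{j,t(h)},w). \tag{4}$$
A rule $\sigma_w$ that is greedy in (2) attains this maximum for all $j$ at once.

For a schedule $c$, let $P_c(h)$ be the probability of $h$ in a scheduled run, and let $q_c(h)=\gamma^{t(h)}P_c(h)$. These weights sum to $\Gamma$. Define
$$V(c)=\sum_hq_c(h)R(s_h,c(h)),\qquad \|v\|_c=\sum_hq_c(h)\|v(h)\|_1,$$
and $\mathcal B_c=\{w:\|w(h)\|_\infty\le q_c(h)\text{ for all }h\}$. The minimax theorem and (4) give
$$\operatorname{dist}(c):=\min_{f\in\mathcal F}\|c-f\|_c=\max_{w\in\mathcal B_c}\Big[\langle w,c\rangle-\sum_j\Psi_j(w)\Big]. \tag{5}$$

Let $\mathcal W_h$ consist of the price vectors on the subtree at $h$ that satisfy, for some schedule $c$,
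$$\|w(g)\|_\infty\le\gamma^{t(g)-t(h)}P_c(g\mid h)\quad\text{for all }g\succeq h.$$
Here $P_c(g\mid h)$ is the product of the transition probabilities from $h$ to $g$. The restriction of any $w\in\mathcal B_c$ to this subtree lies in $q_c(h)\mathcal W_h$.

### A uniform deviation bound

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent random elements of a set of at most $F$ distributions on $X$, and let $M=\min\{n,F\}$. Then*
$$\mathbb E\sup_{w\in\mathcal W_h}\Big|\sum_{j=1}^n\big(W_h(\xi_j,w)-\mathbb EW_h(\xi_j,w)\big)\Big|\le K\sqrt n\,M^{1/2-\beta}\log^3(2n).$$

**Proof.** *Truncation.* Choose $L\le K\log(2n)$ with $\kappa^{L+1}/(1-\kappa)\le1/n$. By (3), deleting all prices more than $L$ levels below $h$ changes each $W_h$ by at most $1/n$. The centered sum therefore changes by at most $2$. The number of remaining coordinates is $D\le m(L+1)|S|^L$.

By (1), the histories $g$ that lie $i$ levels below $h$ satisfy $\sum_g(\kappa^iP_c(g|h))^\rho\le1$. Put
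$$r=(m(L+1))^{1+\beta},\qquad y(g,a)=\lambda^{t(g)-t(h)}w(g)_a/r .$$
Then $\sum_{g,a}|y(g,a)|^\rho\le1$. By (3), the function $\phi_\xi(y)=W_h(\xi,w)/r$ is $1$-Lipschitz in $\|\cdot\|_1$, and it vanishes at $0$.

*Rounding.* For $k=1,2,4,\dots,k^*$, where $M\le k^*<2M$, form $y^{(k)}$ by rounding each coordinate toward zero to a multiple of $\delta=k^{-1-\beta}$. This vector has at most $\delta^{-\rho}=k$ nonzero coordinates, so it takes at most $(3Dk^2)^k$ values. Moreover,
$$\|y-y^{(k)}\|_1\le\sum_{g,a}\min\{|y(g,a)|,\delta\}\le\delta^{1-\rho}=k^{-\beta}.$$
With $y^{(1/2)}=0$, it follows that $\|y^{(k)}-y^{(k/2)}\|_1\le3k^{-\beta}$.

*Chaining.* Fix a pair $(y^{(k)},y^{(k/2)})$. By Hoeffding's lemma, the centered sum of $\phi_{\xi_j}(y^{(k)})-\phi_{\xi_j}(y^{(k/2)})$ is sub-Gaussian with variance proxy $9nk^{-2\beta}$. There are at most $(3Dk^2)^{2k}$ pairs. The expected maximum absolute value over pairs is thus
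$$O\big(\sqrt n\,k^{1/2-\beta}\sqrt{\log(3Dk^2)}\big).$$
Since $\beta\le1/2$, the sum over $k$ is $O\big(\sqrt n\,M^{1/2-\beta}\log(2n)\sqrt{\log(2Dn)}\big)$.

*Remainder.* The difference $\phi_\xi(y)-\phi_\xi(y^{(k^*)})$ is at most $M^{-\beta}$ in absolute value. Let $n_\xi$ count the indices with $\xi_j=\xi$. For every $y$, the centered sum of these differences is at most $M^{-\beta}\sum_\xi|n_\xi-\mathbb En_\xi|$ in absolute value. Since $\operatorname{Var}n_\xi\le\mathbb En_\xi$, this bound has expectation at most
$$M^{-\beta}\min\{2n,\sqrt{nF}\}\le2\sqrt n\,M^{1/2-\beta}.$$

Finally, multiply by $r\le K\log^{3/2}(2n)$ and use $\log D\le K\log(2n)$. $\square$

### Proof of Theorem 1

Before play, simulate the centralized policy on the entire tree with a virtual team. At each history $h$, draw the virtual states $x_{j,h}$ from the states and controls at its parent, using the arrival laws at the root. Then draw controls $u_{j,h}$ from the policy. Let $c(h)$ be the resulting configuration.

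In a scheduled run, the joint probability of a public path and the virtual data along it is a product of the same factors as under the centralized policy. This proves property 1.

Let $\overline W_{j,h}(w)$ be the expectation of $W_h(x_{j,h},w)$ given the virtual data at the strict ancestors of $h$. At the root, it equals $W_h(\nu_{j,0},w)$. Substituting $u_{j,h}$ into (2) gives
$$w(h)_{a(x_{j,h},u_{j,h})}\le W_h(x_{j,h},w)-\sum_{h'\text{ child of }h}\big[\overline W_{j,h'}(w)-\alpha_{h'}W_{h'}(\nu_{j,t(h')},w)\big].$$
Summing over $h$ and $j$, we obtain, for every $w$ simultaneously,
$$\langle w,c\rangle-\sum_j\Psi_j(w)\le\sum_h\sum_j\big[W_h(x_{j,h},w)-\overline W_{j,h}(w)\big].$$
Let $Z_h$ be the supremum over $\mathcal W_h$ of the absolute value of the inner sum. Homogeneity and (5) give
$$\operatorname{dist}(c)\le\sum_hq_c(h)Z_h.$$

Given the data at the strict ancestors of $h$, the weight $q_c(h)$ is fixed and the states $x_{j,h}$ are independent. Lemma 1, applied to point masses, therefore yields
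$$\mathbb E\operatorname{dist}(c)\le K\Gamma\sqrt N\,M^{1/2-\beta}\log^3(2N). \tag{6}$$

Let $\sigma$ be a rule whose total flow $f$ attains $\operatorname{dist}(c)$. In the scheduled run, condition on $(c,\sigma)$ and the public history $h^t$. The real slots are then independent, and $\hat C^t$ has mean $f(h^t)$. Hence
$$\mathbb E\|\hat C^t-f(h^t)\|_1\le\sum_a\sqrt{f(h^t)_a}\le\sqrt{mN}. \tag{7}$$
Together, (6) and (7) prove property 2. $\square$

**Lemma 2.** *In a Lipschitz system, consider a silent policy whose slots act independently along each fixed public path, with total flow $f$. For every schedule $c$, its value is at least*
$$V(c)-\Lambda\big(\|c-f\|_c+\Gamma\sqrt{mN}\big).$$

**Proof.** Couple the actual and scheduled runs until their public states first differ. Let $e_t=\|\hat C^t-c(h^t)\|_1$ in the scheduled run. If the runs agree at time $t$, their rewards differ by at most $L_Re_t$. They then separate with probability at most $L_Te_t/N$, at a total cost of at most $2N\Gamma\gamma^t$. The loss is thus at most $\Lambda\sum_t\gamma^t\mathbb Ee_t$. Now apply (7). $\square$

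### Proof of Corollary 1

Apply the construction above to an optimal centralized policy. Then $\mathbb EV(c)=V^*$. For $K$ large enough in the definition of $\Delta$, (6) shows that some schedule satisfies
$$V(c)-\Lambda\big(\operatorname{dist}(c)+\Gamma\sqrt{mN}\big)\ge V^*-\Lambda\Gamma\Delta. \tag{8}$$
Apply Lemma 2 to a rule that attains $\operatorname{dist}(c)$. $\square$

## B. Proof for Theorem 2

### Construction

We choose the following parameters at the end of the proof: integers $k\ge40000$ and $\ell,d\ge1$, and a set $G\subseteq S^\ell$ of at least $8k$ sequences that have equal, positive probability under $p$. Write
$$Q=k^d,\qquad\theta=\lambda^\ell,\qquad\zeta=\kappa^\ell p^{\otimes\ell}(G),\qquad A=2\cdot8^d,$$
and assume $Q\le N$.

Fix a code $E:\{0,1\}^k\to\{0,1\}^G$ in which distinct messages have codewords that differ in at least $|G|/4$ positions. A greedy choice gives such a code. Indeed, by Hoeffding's inequality, each chosen word excludes a fraction at most $e^{-|G|/8}<2^{-k}$ of all words.

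Time is divided into epochs of $dℓ+1$ steps. An epoch proceeds as follows.

1. At its first step, every agent, old or new, receives a fresh uniform **address** $z\in[k]^d$ and a fresh uniform **bit**. It may choose at this step to be idle for the epoch. Agents that arrive later in the epoch are idle.
2. There are $d$ rounds of $\ell$ transitions each, and round 1 starts at the first step. At the start of round $i$, each active agent chooses as its control a **word** $v\in\{0,1\}^k$ whose entry $v_{z_i}$ equals its current bit.
3. Let $\omega$ be the next $\ell$ public states. If $\omega\in G$, the agent's bit becomes $E(v)_\omega$. Otherwise, every agent becomes idle.
4. At the last step, each active agent fights fire $0$ or fire $1$, according to its bit.

All other behavior is counted as a third action, NOOP. The reward is
$$R(s,C)=\frac{C_0+C_1}{A}-\min\{C_0,C_1\}.$$
Thus $|R|\le N$, $L_R=1$ and $L_T=0$. An active agent stores its address, its bit or word, and the current partial block. Hence $|X|\le K_3Q$, where $K_3$ depends only on $k$, $\ell$ and $|S|$.

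Call an epoch **good** if all $d$ blocks lie in $G$. Other epochs earn nothing. The **value of an epoch** is its expected reward, discounted to its first step.

**Lemma 3 (Centralized value).** *Some centralized policy gives each epoch a value of at least*
$$\frac{\zeta^d}{A}\Big(\frac N2+\frac{\sqrt{NQ}}4\Big).$$

**Proof.** Let $b_0(z)$ be the majority bit at address $z$, with ties broken arbitrarily. Keep active exactly the agents that hold the majority bit of their address. Inductively, suppose that before round $i$ every active agent holds the bit $b_{i-1}(z_i,\dots,z_d)$. Let it choose
$$v=\big(b_{i-1}(a,z_{i+1},\dots,z_d)\big)_{a\in[k]} .$$
This word is allowed. The new bit depends only on $(z_{i+1},\dots,z_d)$ and the public block, which defines $b_i$. After round $d$, all active agents hold the same bit. The epoch's value is therefore $\zeta^d/A$ times the expected number of initially active agents.

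That number is $N/2+\frac12\sum_z|Y_z|$, where $Y_z$ is the difference between the two bit counts at $z$. With $\tau=N/Q\ge1$, we have $\mathbb EY_z^2=\tau$ and $\mathbb EY_z^4\le\tau+3\tau^2\le4\tau^2$. Hölder's inequality gives $\mathbb E|Y_z|\ge\sqrt\tau/2$. $\square$

A **group** $y$ consists of the agents that share $(z_2,\dots,z_d)$. Let $N_y$ be its size at the start of the epoch. Let $n_y^*$ be the largest number of its active members that choose the same word in round 1.

**Lemma 4 (Early disagreement persists).** *Under any policy, including a centralized one, an epoch has value at most*
$$\frac{\zeta^d}{A}\Big(\mathbb E\sum_yn_y^*+\frac{Q\chi}2\Big),\qquad\text{where }\chi=\sum_{i=1}^d\Big(\frac8{k\theta}\Big)^i .$$

**Proof.** Condition on the epoch being good. This does not affect the first step. Each block is now uniform on $G$, independently of the earlier choices and of the replacements.

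Let $I$ be the number of initially active agents. Within each group, form as many disjoint pairs of active agents with different words as possible. Let $\Phi_0$ be the total number of pairs. The unpaired active agents of a group share a word, so
$$I-2\Phi_0\le\sum_yn_y^*. \tag{9}$$

After round $i$, divide the active agents into $k^{d-i}$ classes according to $(z_{i+1},\dots,z_d)$. Let $\Phi_i$ be the sum over classes of the smaller of the two bit counts. Then $\Phi_d=\min\{C_0,C_1\}$.

At the start of round $i$, there are $\Phi_{i-1}$ disjoint pairs of agents that share $(z_{i+1},\dots,z_d)$ and choose different words. For $i=1$, this is the definition. For $i>1$, two agents in the same class with different bits must choose words that differ in position $z_i$.

Each such pair receives different new bits with probability at least $1/4$. Ignoring replacements in this round, the smaller bit counts thus have expected sum at least $\mathbb E\Phi_{i-1}/4$.

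Each agent survives the round independently with probability $\theta$. For independent $B,B'\sim\mathrm{Bin}(r,\theta)$,
$$\mathbb E\min\{B,B'\}=r\theta-\tfrac12\mathbb E|B-B'|\ge r\theta-\sqrt{r\theta/2}\ge\frac{r\theta}2-\frac14 .$$
Applying this in each class, with $r$ the smaller bit count, gives
$$\mathbb E\Phi_i\ge\frac\theta8\,\mathbb E\Phi_{i-1}-\frac{k^{d-i}}4,\qquad\text{and hence}\qquad\mathbb E\Phi_d\ge\Big(\frac\theta8\Big)^d\Big(\mathbb E\Phi_0-\frac{Q\chi}4\Big).$$

The expected reward of a good epoch is therefore
$$\frac{\theta^d\,\mathbb EI}{A}-\mathbb E\Phi_d\le\frac{\theta^d}{A}\Big(\mathbb E[I-2\Phi_0]+\frac{Q\chi}2\Big).$$
Use (9), and multiply by the discount $\gamma^{d\ell}$ and the probability of a good epoch. $\square$

**Lemma 5 (Limits of observing neighbors).** *Under an $n$-informed policy, with $\delta=n/(N-1)$,*
$$\mathbb E\sum_yn_y^*\le\frac N2+\Big(\frac2{\sqrt k}+\sqrt\delta\Big)\sqrt{NQ}.$$

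**Proof.** Condition on earlier steps, the public state and all policy coins. The panels are then fixed, and the new addresses and bits remain independent and uniform. Assign the all-zero word to idle agents.

For $j\in y$, let $D_j$ be the number of members of $y$ for whom $j$'s word is allowed, minus the number for whom it is not. Suppose that $n_y^*>N_y/2$. Each of the $n_y^*$ agents that choose the most popular word then has $D_j\ge2n_y^*-N_y$. Thus, for every nonempty group,
$$n_y^*-\frac{N_y}2\le\frac1{N_y}\sum_{j\in y}|D_j|. \tag{10}$$

Now condition also on the addresses. Let $o_j$ be the number of members of $y$ that $j$ observes, including itself. Their contribution to $|D_j|$ is at most the sum, over the $k$ addresses in the group, of the absolute imbalance of the observed bits. By Cauchy–Schwarz, this has expectation at most $\sqrt{ko_j}$. The unobserved bits are independent of $j$'s word, so they contribute at most $\sqrt{N_y}$ in expectation.

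Given only $N_y$ and that $j\in y$, the other members form a uniform subset of the other slots. Hence $o_j$ has conditional mean at most $1+\delta N_y$. Since $\mathbb EN_y=kN/Q$, Jensen's inequality bounds the expectation of the left side of (10) by
$$\sqrt k+k\sqrt{\delta N/Q}+\sqrt{kN/Q}.$$
Sum over the $Q/k$ groups and use $Q\le\sqrt{NQ}$. $\square$

### Choice of parameters

We have $2/\sqrt k\le0.01$ and $\sqrt\delta\le0.1$. By Lemmas 3–5, each complete epoch loses at least
$$\frac12\Big(\frac\zeta8\Big)^d\Big(0.14\sqrt{NQ}-\frac{Q\chi}2\Big) \tag{11}$$
against the policy of Lemma 3. If $H\ge d\ell+1$, the discounts at the starts of the complete epochs sum to at least $\Gamma/(2(d\ell+1))$.

*Case $\beta=1/2$.* Take $d=1$ and $k=40000$. For a sufficiently large even $\ell$, let $G$ consist of the sequences in which two fixed possible outcomes each occur $\ell/2$ times. All parameters are constants. Taking $K_0$ large ensures that $|X|\le F$ and that (11) is $\Omega(\sqrt N)$.

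*Case $\beta<1/2$.* By continuity, (1) is now an equality at $b=\beta$. With $\rho=1/(1+\beta)$, this gives
$$\sum_{\omega\in S^\ell}\big(\kappa^\ell p^{\otimes\ell}(\omega)\big)^\rho=1.$$
Sort the sequences by how often each state occurs. There are at most $J=(\ell+1)^{|S|}$ classes, and the members of a class are equally likely. Some class $G$ contributes at least $1/J$ to the sum. Consequently,
$$|G|\ge\kappa^{-\rho\ell}/J,\qquad\zeta\ge|G|^{-\beta}J^{-1-\beta}.$$

Set $k=\lfloor|G|/8\rfloor$. It grows exponentially in $\ell$, while $J$ grows polynomially. We can therefore fix $\ell$ so large that
$$k\ge40000,\qquad\zeta/8\ge k^{-\beta-\varepsilon/2},\qquad k\theta\ge k\zeta\ge800 .$$
Then $\chi\le1/99$, and (11) is at least $\sqrt N\,Q^{1/2-\beta-\varepsilon/2}/16$.

Finally, let $d$ be the largest integer with $K_3k^d\le F$. Then $Q=\Theta(F)$ and $d\ell+1=O(\log F)$. Summing over epochs gives regret $\Omega(\Gamma\sqrt N\,F^{1/2-\beta-\varepsilon})$. $\square$

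## C. Proof for Theorem 3

### Part (a)

We use the first $n$ slots to choose a schedule, and the other $n$ to find a policy that tracks it.

*Choosing a schedule.* Define $\widehat{\operatorname{dist}}(c)$ by replacing $\sum_j\Psi_j$ in (5) with $N/n$ times the sum over the first sample.

Let $Z_{t,s}$ be the supremum in Lemma 1 for the sampled arrival laws at time $t$, at a history of that time ending in $s$. Both $W_h$ and $\mathcal W_h$ depend on $h$ only through $(t,s)$, so this is well defined. By (4) and homogeneity,
$$\sup_c\big|\widehat{\operatorname{dist}}(c)-\operatorname{dist}(c)\big|\le\eta:=\frac Nn\sum_{t<H}\gamma^t\sum_sZ_{t,s}.$$
Lemma 1 gives $\mathbb E\eta\le K\Gamma Nn^{-\beta}\log^3(2n)$.

Let $c$ maximize $V(c)-\Lambda\widehat{\operatorname{dist}}(c)$. By (8),
$$V(c)-\Lambda\operatorname{dist}(c)\ge V^*-\Lambda\Gamma\Delta-2\Lambda\eta. \tag{12}$$

*Tracking the schedule.* Condition on $c$. Write each $w\in\mathcal B_c$ as $w(h)=q_c(h)y(h)$, with $y(h)\in[-1,1]^m$. On histories of positive weight, use the inner product $\sum_hq_c(h)\,y(h)\cdot v(h)$. Every such $y$ has norm at most $\sqrt{m\Gamma}$.

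We use the standard guarantee for projected online gradient ascent (Zinkevich 2003). On a closed convex set within distance $r$ of the starting point, with gradients of norm at most $g$, its regret over $n$ rounds is at most $rg\sqrt n$.

Start at $w_1=0$. In round $i$, let $\sigma_i=\sigma_{w_i}$, take a fresh sampled slot $j_i$, and use the gradient
$$v_i=c-Nf_{j_i}^{\sigma_i}.$$
Its norm is at most $2N\sqrt\Gamma$, so
$$\Big\|\sum_iv_i\Big\|_c=\max_{w\in\mathcal B_c}\sum_i\langle w,v_i\rangle\le\sum_i\langle w_i,v_i\rangle+2N\Gamma\sqrt{mn}.$$

Given the earlier rounds, $v_i$ has mean $\bar v_i=c-\sum_jf_j^{\sigma_i}$. By (4) and (5), $\langle w_i,\bar v_i\rangle\le\operatorname{dist}(c)$. Orthogonality of martingale increments and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_i(v_i-\bar v_i)\Big\|_c\le2N\Gamma\sqrt{mn}.$$
Therefore $f=\frac1n\sum_i\sum_jf_j^{\sigma_i}$ satisfies
$$\mathbb E\|c-f\|_c\le\operatorname{dist}(c)+4N\Gamma\sqrt{m/n}. \tag{13}$$

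Let each agent privately draw a uniform $i$ on arrival and follow $\sigma_i$. Arrivals do not depend on the rules, so this silent policy has total flow $f$, and its slots act independently. Lemma 2, (12) and (13) bound its expected regret by
$$\Lambda\big(\Gamma\Delta+2\,\mathbb E\eta+4N\Gamma\sqrt{m/n}+\Gamma\sqrt{mN}\big).$$
Since $n\le N$ and $\beta$ is bounded below in terms of $|S|$ and $\kappa$, every term in parentheses is at most $K\Gamma Nn^{-\beta}\log^3(2n)$. $\square$

### Part (b)

Let $N_0=100n+1$ and $r=N/N_0$. Take one epoch of the system in Appendix B, with its parameters chosen for $N_0$ agents and $F=N_0$. Draw $N_0$ independent uniform address-bit pairs. Give each pair to a batch of $r$ slots as their deterministic initial state. Each outcome of this draw defines one member of the family.

The planner's sample reveals at most $n$ batches, chosen independently of the draw. Each agent's first control thus depends only on these batches, its own pair and independent coins.

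The proofs of Lemmas 3 and 5 now apply to the $N_0$ batches, with every count multiplied by $r$. In particular, (10) averages over individual agents, so it does not require the members of a batch to act alike. Lemma 4 is unchanged.

Averaged over the family, the regret is therefore at least $r$ times the quantity (11) for $N_0$ agents. Since $\Gamma=O(\log n)$, this is $\Omega(\Gamma Nn^{-\beta-\varepsilon})$. Some member of the family has at least the average regret. $\square$

This loss is due entirely to sampling. The policy of Lemma 3 uses only the initial states and the public history, so a planner who modeled every slot could implement it silently.
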